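# The continuous center and λ-centdian subtree on general networks: approximation within the length bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location of at most $p$ tree shaped facilities of total length at most $L$ in an arbitrary network. Partial edges are allowed, and every node is a demand point. We give a polynomial algorithm which never exceeds $L$ and approximates the unweighted maximum distance within an absolute, though very large, constant. The same solution is an $O(1/\lambda)$-approximation for the $\lambda$-centdian criterion, which gives weight $\lambda>0$ to the unweighted maximum distance and $1-\lambda$ to a weighted average distance. Unless P = NP, the order $1/\lambda$ is best possible, and no constant ratio exists when partial edges are forbidden. For one facility and unit edge lengths, a simpler algorithm uses whole edges only and gives a 36-approximation for the connected center problem.

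*Keywords:* Location; Tree; Networks; Centdian; Approximation algorithms

## 1. Introduction

A rail system or a pipeline is too large to be modeled as a point, and its length is usually fixed by a budget. Minieka [14] and Hakimi et al. [7] studied the location of such facilities as paths or subtrees of a network. When the network is itself a tree, the subtree problem is well understood. Tamir, Puerto and Pérez-Brito in 2002 [16] solved it in $O(n\log n)$ time for a weighted form of the centdian criterion of Halpern [8]. Puerto and Tamir in 2005 [15] treated ordered median objectives, and Bhattacharya et al. in 2009 [4] gave optimal algorithms for the center objective.

The networks in which these facilities are built have cycles, and there the problems are NP-hard [7]. The approximation results known to us are of two kinds. Marathe et al. in 1996 [13] and Konjevod et al. in 2000 [10] gave bicriteria algorithms for the center and median versions, in which the tree may be longer than an optimal one by some factor. Leitert and Dragan in 2017 [11] respect the size bound exactly. They consider the connected center problem [17], which is the whole-edge version with unit lengths, and their additive error is proportional to parameters such as tree-breadth that measure how far the graph is from a tree. We know of no earlier constant ratio on general networks that keeps the length bound, even for unit lengths.

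There is a reason to doubt that one exists. With the median objective, distinguishing a zero optimum from a positive one is already the Steiner tree problem, and that problem does not even have an approximation scheme unless P = NP [1,3].

We show that an unweighted center term removes this obstacle, provided that facilities may end inside edges, as in [16]. The results are the following.

* For arbitrary edge lengths and arbitrary $p$, the unweighted center problem has a constant-factor approximation of length at most $L$ (Theorem 1). The case $L=0$ is the classical absolute $p$-center problem.
* For Halpern's $\lambda$-centdian, with median weights summing to one, the best ratio attainable in polynomial time is of order exactly $1/\lambda$, unless P = NP (Corollary 1 and Theorem 3).
* For $p=1$ and edges of length at most $\delta$, a greedy algorithm attains maximum distance at most $24r^*+36\delta$, where $r^*$ is the optimum. It has ratio 36 for the connected center problem on unweighted graphs (Theorem 2).

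The constant in Theorem 1 is astronomically large. That theorem settles the approximability of the problem, but it is not a practical method.

The basic device is that shortening a tree by $t$ at each leaf saves $t$ per leaf, while increasing the maximum distance by only $t$. Leitert and Dragan [11] used this device to pay for links between paths, and Section 5 is close to their construction in spirit. The difficulty in a general network is to charge the *whole* error to leaves. We do so by an exchange algorithm that rewards branching, in the manner of the local search of Lu and Ravi [12] for leafy spanning trees. At a local optimum, any competitor must either follow the unbranched stretches of our tree or pay extra, and those stretches can be optimized exactly.

Section 2 contains the formulation, and Section 3 the exchange algorithm. The main theorem is proved in Section 4. Section 5 treats networks with short edges, and Section 6 gives the lower bounds.

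## 2. Formulation of the continuous subtree problems on a network

Let $G=(V,E)$ be a connected undirected network with $n$ nodes and positive rational edge lengths. Let $A(G)$ be the set of all points on its edges, and $d$ the shortest path distance on $A(G)$.

A *subtree* is a closed, connected, acyclic union of finitely many subedges, possibly a single point. A *$p$-forest* is a nonempty union of at most $p$ disjoint subtrees. For any forest $X$, we write $\ell(X)$ for its length and $k(X)$ for its number of leaves. Isolated points are not leaves.

Given weights $w_v\ge0$ with $\sum_v w_v=1$, and $0\le\lambda\le1$, define
$$M(X)=\max_{v\in V}d(v,X),\qquad S(X)=\sum_{v\in V}w_v\,d(v,X),\qquad C_\lambda(X)=\lambda M(X)+(1-\lambda)S(X).$$
The *center problem* is to minimize $M(X)$ over the $p$-forests with $\ell(X)\le L$. Its optimal value is denoted by $r^*$. The *$\lambda$-centdian problem* is to minimize $C_\lambda(X)$ over the same set. Both $p$ and $L$ are part of the input.

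Our constructions may create cycles. Deleting the interior of an edge of a cycle changes neither the number of components nor the distance to any node, so we do this without further mention.

### 2.1. Trimming

Let $T$ be any finite forest with positive edge lengths, viewed as a continuum. Root each component at the midpoint of a longest path. The *height* of a point is its largest distance to a descendant. For $t\ge0$, let $T^t$ consist of the roots and all points of height at least $t$.

The forest $T^t$ has as many components as $T$, and every point of $T$ is within distance $t$ of it. Its leaves are the nonroot points of height exactly $t$. Their number is nonincreasing in $t$, and height changes at unit rate along edges. Hence
$$\ell(T)-\ell(T^t)=\int_0^t k(T^s)\,ds\ \ge\ t\,k(T^t).\tag{1}$$
If $X$ is a $p$-forest, then so is $X^t$, and $M(X^t)\le M(X)+t$.

### 2.2. Forests on a net

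Fix $\rho>0$ and $R\ge4\rho$. As in [9], choose a *net*: a maximal set $N\subseteq V$ whose pairwise distances exceed $R$. Every node is within $R$ of $N$. If $|N|\le p$, then $N$ is a $p$-forest of length zero with $M(N)\le R$, and the algorithms of Propositions 4 and 6 simply return it. We therefore assume $|N|>p$.

A *forest on $N$* is an acyclic set $\tau$ of pairs from $N$. The pair $uv$ has length $d(u,v)$, and $d(I)$ denotes the total length of a set $I$ of pairs. Distance along $\tau$ is denoted by $d_\tau$. A *base* is a forest on $N$ with exactly $p$ components, counting isolated vertices. These are the bases of a truncated graphic matroid.

A *placement* is a map $a:N\to V$, and its *displacement* is $\max_v d(v,a(v))$. Let $\tau_a$ be the forest $\tau$ in which $uv$ has length $d(a(u),a(v))$, and let $d_a(\tau)$ be its total length. If the displacement is at most $\rho$, each edge changes its length by at most $2\rho$, and so keeps more than half of it.

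**Proposition 1.** *Given a base $\tau$ and $\Delta\ge 0$, the following can be found in polynomial time:*

(a) *a placement minimizing $d_a(\tau)$ among those of displacement at most $\Delta$, and a $p$-forest $F$ with $\ell(F)\le d_a(\tau)$ and $M(F)\le R+\Delta$;*

(b) *for a given placement $a$ of displacement at most $\rho$ and a given $t\ge0$, a $p$-forest $F$ with $\ell(F)\le\ell(\tau_a^t)$ and $M(F)\le R+\rho+t$.*

**Proof.** Root each component of $\tau$. For a node $x$ within $\Delta$ of $v$, let $f(v,x)$ be the least length of the part below $v$ when $a(v)=x$. It is the sum, over the children $u$ of $v$, of $\min_y\{d(x,y)+f(u,y)\}$, where $y$ ranges over the nodes within $\Delta$ of $u$. This recursion gives the placement.

Now map each edge $uv$ onto a shortest path from $a(u)$ to $a(v)$. Take the image of $\tau_a$ in (a), and of $\tau_a^t$ in (b). □

Conversely, a facility with few leaves is well represented on the net.

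**Proposition 2.** *Given a $p$-forest $X$ with $M(X)\le\rho$, one can construct in polynomial time a forest $\sigma$ on $N$ with at most $p$ components, and a placement $a$ of displacement at most $\rho$, such that*
$$d_a(\sigma)\le\ell(X)+4R\,k(X),\qquad k(\sigma)\le3k(X).$$

**Proof.** Write $k=k(X)$. For $v\in N$, let $q(v)$ be a closest point of $X$. These points are distinct. If $q(v)$ is not a node, it is a leaf or an isolated point of $X$. Put $a(v)=q(v)$ if $q(v)$ is a node, and $a(v)=v$ otherwise.

In each component of $X$, keep only the smallest subtree containing the points $q(v)$ that lie in it. Call the result $X_0$. Let $U$ be the set of points of degree at least three in $X_0$ which are not of the form $q(v)$. They are nodes, and $\sum_{x\in U}(\deg x-2)\le k$. Thus $|U|\le k$, and the degrees in $U$ sum to at most $3k$.

Regard $X_0$ as a graph on $U\cup q(N)$, and merge each $x\in U$ with $q(v)$ for a closest $v\in N$. This gives a multigraph on $N$ with at most $p$ components. Its length under $a$ is at most
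$$\ell(X)+\rho k+3k(R+\rho)\le\ell(X)+4Rk.$$
Each merger creates at most one independent cycle. Deleting at most $k$ edges therefore gives a forest $\sigma$ with the same components. If $v$ is a leaf of $\sigma$, then either it meets a deleted edge or $q(v)$ is a leaf of $X_0$. Hence $k(\sigma)\le3k$. □

## 3. Exchange algorithm for the bases of a net

The algorithm has two parameters, an integer $J\ge1$ and a number $\eta>0$. Put $W=JR$, so that every path of $J$ edges on $N$ is longer than $W$.

In a forest $\tau$ on $N$, an *arm* at $v$ is an edge that begins a path from $v$ of length at least $W$. Let $\omega(v)$ be the number of arms at $v$. A component is *large* if one of its vertices has at least two arms. Define
$$b_1(\tau)=\sum_{v\in N}\max\{\omega(v)-2,0\},\qquad b_2(\tau)=\text{the number of large components},$$
$$b(\tau)=5b_1(\tau)+b_2(\tau),\qquad \Phi(\tau)=d(\tau)-6\eta\,b(\tau).$$

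The algorithm starts from a given base. It finds a base of least $\Phi$ among those obtained by exchanging at most five edges. If this lowers $\Phi$ by at least $\eta$, it moves to that base and repeats. Otherwise it stops, and the current base is called *stable*.

### 3.1. Validity of the exchange algorithm

We use two theorems on bases $B,B'$ of a matroid.

* (Greene [5].) For each $I\subseteq B'$ there is $D\subseteq B$ such that $(B\setminus D)\cup I$ and $(B'\setminus I)\cup D$ are both bases.
* (Greene and Magnanti [6].) For each partition of $B'\setminus B$ into sets $I_j$, there is a partition of $B\setminus B'$ into sets $D_j$ such that every $(B\setminus D_j)\cup I_j$ is a base.

The second is often stated with the leaving sets prescribed. The two forms are equivalent by duality in the minor on $B\triangle B'$.

First we observe that
$$\text{an exchange of } j \text{ edges lowers } b \text{ by at most } 12j.\tag{2}$$
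Delete an edge $e$, and root each of its two sides at the end of $e$. A vertex whose term in $b_1$ drops loses its upward arm and has at least two downward arms. Suppose that $v$ and $v'$ are two such vertices on one side, named so that $v'$ is not a descendant of $v$. The path from $v$ to $v'$ starts upward and can be continued along a downward arm of $v'$. So $v$ keeps its upward arm, a contradiction.

Thus a deletion lowers $b_1$ by at most two, and it lowers $b_2$ by at most one. An insertion destroys no arm and lowers $b_2$ by at most one. This proves (2).

To bound the number of iterations, let $d_{\min}$ be the least length of a base, and put $\Gamma=\Phi(\tau)-d_{\min}+30\eta n$. Since $0\le b\le5n$, we have $0\le\Gamma\le d(\tau)-d_{\min}+30\eta n$. By the Greene–Magnanti theorem with singletons, some single exchange lowers $d(\tau)$ by at least $(d(\tau)-d_{\min})/n$. By (2), it lowers $\Gamma$ by at least $\Gamma/n-102\eta$. Hence $\Gamma$ shrinks by a factor $1-1/(2n)$ per iteration while $\Gamma\ge204\eta n$, and at most $204n$ iterations follow. The running time is polynomial in the size of the data.

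Call a pair $uv$ *local* for $\tau$ if $u$ and $v$ lie in one component, and every vertex of the path $\tau[u,v]$ is at $d_\tau$-distance less than $W$ from $u$ or from $v$. All other pairs are *far*. Edges of $\tau$ are local, and for $J=1$ no other pair of distinct vertices is.

The next result says that far pairs are expensive, up to an error proportional to the number of leaves.

**Proposition 3.** *There is an absolute constant $c_0$ with the following property. Let $\tau$ be stable, let $I$ be a set of far pairs, and let $D\subseteq\tau$ be such that $(\tau\setminus D)\cup I$ is a base. Then*
$$d(I)-d(D)\ \ge\ \eta|I|-c_0J^2\eta\,k(\tau).$$

**Proof.** Write $k=k(\tau)$. Call a vertex *special* if its degree is one or at least three. The special vertices divide the edges of $\tau$ into at most $2k$ paths, called *chains*.

Let $Z$ be the set of vertices within $2J$ edges of a special vertex. Let $D_0$ be the set of edges with an end within $3J$ edges of a special vertex. Counting along the chains gives $|Z|\le12Jk$ and $|D_0|\le16Jk$. A vertex is *inner* if it is neither isolated nor in $Z$.

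We form disjoint groups from $I$, of three types:

(a) a single pair with an isolated end;

(b) a single pair with two inner ends;

(c) five pairs $zu_1,\dots,zu_5$, where $z\in Z$, the $u_i$ are inner, and no two $u_i$ are joined in $\tau$ by a path of fewer than $2J$ edges.

An inner vertex has fewer than $4J$ vertices less than $2J$ edges away. So a group of type (c) can be formed whenever $16J$ unused pairs join some $z\in Z$ to inner vertices. Since $I$ is a forest, at most $|Z|$ of its pairs have both ends in $Z$. Hence at most $16J|Z|\le192J^2k$ pairs are left over. Make each of them a group by itself.

Let the groups be $I_1,I_2,\dots$, and let $D_1,D_2,\dots$ be the partition of $D$ given by the Greene–Magnanti theorem. Call $I_j$ *good* if it has one of the three types and $D_j\cap D_0=\emptyset$. At most $192J^2k+5|D_0|\le272J^2k$ pairs lie in groups that are not good.

We claim that the exchange of a good group raises $b$. First delete $D_j$. Every arm is witnessed by a path of at most $J$ edges, so no vertex of $Z$ loses an arm, and $b_1$ does not drop. A chain that is cut keeps its first $2J$ edges at both ends. These now lie in two different large components, so $b_2$ rises by at least one. Next insert $I_j$.

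*Type (a).* Attaching an isolated vertex does not lower $b_2$, and the claim follows.

*Type (b).* Let the pair be $uv$ and the deleted edge be $e$. Each of $u,v$ keeps at least one of its two arms. We show that one of them keeps both. This is clear if they lie in different components of $\tau$. Otherwise $e$ lies on $\tau[u,v]$, and this path contains a vertex $x$ at $d_\tau$-distance at least $W$ from both ends. If, say, $e$ lies between $u$ and $x$, then $v$ keeps both arms.

So suppose that $v$ keeps both. The new edge $vu$, continued along a surviving arm of $u$, is a third arm at $v$. Thus $b_1$ rises.

*Type (c).* The ten paths of $J$ edges that start at $u_1,\dots,u_5$ are edge disjoint. At most five are cut, so at least three of the $u_i$ keep an arm. Then $z$ gains three arms and loses none. Thus $b_1$ rises.

In the last two cases the insertions lower $b_2$ by at most five, so $b$ rises by at least $5+1-5=1$. This proves the claim.

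Stability now gives $d(I_j)-d(D_j)\ge6\eta-\eta\ge\eta|I_j|$ for each good group. For any other group, stability and (2) give $d(I_j)-d(D_j)\ge-73\eta|I_j|$. Summing proves the proposition with $c_0=74\cdot272$. □

## 4. Finding near-optimal center and centdian subtrees

We use the exchange algorithm in two ways. The first produces a facility whose excess length is proportional to the number of leaves of any competitor. The second removes a fixed fraction of the excess length of a given facility.

**Proposition 4.** *There are an absolute constant $c_1\ge1$ and a polynomial algorithm which, given $\rho>0$, finds a $p$-forest $F$ with $M(F)\le c_1\rho$ such that*
$$\ell(F)\le\ell(X)+c_1\rho\,k(X)$$
*for every $p$-forest $X$ with $M(X)\le\rho$.*

**Proof.** Take $J=1$, $\eta=4\rho$, $t=4c_0\rho$ and $R=4t$. Compute a stable base $\tau$ and a best placement $a$ of displacement at most $\rho$. Obtain $F$ from $\tau_a^t$ by Proposition 1(b). Then $M(F)\le2R$. Every edge of $\tau_a$ is longer than $2t$, so trimming removes length $t$ at each leaf:
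$$\ell(F)\le d_a(\tau)-t\,k(\tau).$$

Apply Proposition 2 to $X$, obtaining a forest and a placement $a^*$. Delete edges of that forest until it is a base $\tau^*$. Put $I=\tau^*\setminus\tau$ and $D=\tau\setminus\tau^*$. Since $J=1$, all pairs of $I$ are far. By Proposition 3,
$$d_a(\tau)\le d_{a^*}(\tau)\le d_{a^*}(\tau^*)+d(D)-d(I)+4\rho|I|\le\ell(X)+4R\,k(X)+t\,k(\tau).$$
The result follows with $c_1=64c_0$. □

In the next two propositions the parameters are
$$R=4\rho,\qquad\eta=12R,\qquad J=720,\qquad W=720R=60\eta.\tag{3}$$

**Proposition 5.** *There is an absolute constant $c_2$ with the following property. Let $\tau$ be stable for the parameters (3), and let $X$ be a $p$-forest with $M(X)\le\rho$. Then some placement $a$ of displacement at most $3W$ satisfies*
$$d_a(\tau)\le\ell(X)+c_2\rho\,k(\tau).$$

**Proof.** Form $X_0$ as in the proof of Proposition 2. This time regard it as a graph whose vertices are the points $q(v)$ and all the nodes it contains. A vertex of degree at least two is a node. Give $q(v)$ the *label* $v$, and label every other vertex by a closest member of $N$. Each vertex is within $R$ of its label.

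*Step 1: Exchanging the far edges.* Let $H$ be the graph on $N$ in which distinct $u,v$ are adjacent when they label the two ends of an edge of $X_0$. It has at most $p$ components, so it contains a base. Let $I$ be a maximal set of far edges of $H$ that is independent in the matroid. Extend $I$ to a base $\tau^*\subseteq H$. By maximality, the added edges are local.

By Greene's theorem, there is $D\subseteq\tau$ such that $(\tau\setminus D)\cup I$ and $(\tau^*\setminus I)\cup D$ are bases. Here $|D|=|I|$. The second base has only local edges, so it has the same components as $\tau$. Proposition 3 gives
$$d(D)-d(I)+12R|I|\le c_0J^2\eta\,k(\tau).\tag{4}$$

The edges of $X_0$ whose label pairs are far have total length at least $d(I)-2R|I|$. If $I$ is itself a base, then $D=\tau$, and (4) shows that the identity placement suffices. So assume it is not. Then the ends of every far edge of $H$ are joined by a path in $I$.

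Let $B\subseteq N$ be the set of ends of the pairs in $I\cup D$. Construct a graph $Q$ from $X_0$ as follows.

* Delete the edges whose label pairs are far.
* For each $v\in B$, collapse all vertices labeled $v$ into one vertex, located at $v$.
* Add the edges of $D$.

Each edge keeps its original length as its *cost*. The total cost is at most
$$\ell(X)-d(I)+2R|I|+d(D).\tag{5}$$

Adding $I$ to $Q$ would restore every deleted connection, so $Q$ has at most $p+|I|$ components. It has at least $p$, because none of its edges joins labels in different components of $\tau$. While two vertices with the same label lie in different components of $Q$, add that label to $B$ and collapse it. This happens at most $|I|$ times, so finally $|B|\le5|I|$.

Since $(\tau^*\setminus I)\cup D$ has the components of $\tau$, any two vertices whose labels lie in one component of $\tau$ are now connected in $Q$.

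*Step 2: A path for each long chain.* Place the special and isolated vertices of $\tau$ at themselves. Do the same for all vertices of chains shorter than $4W$.

Consider a chain of length at least $4W$, with ends $s,s'$. Let $K$ and $K'$ be the sets of vertices at $d_\tau$-distance less than $W$ from $s$ and $s'$, respectively. Choose a path $x_0,\dots,x_j$ in $Q$, with as few edges as possible, from a vertex labeled in $K$ to a vertex labeled in $K'$. Let $v_i$ be the label of $x_i$. The intermediate labels $v_1,\dots,v_{j-1}$ lie outside $K\cup K'$.

They also lie on the chain. Suppose that one of them lies beyond $s$, and let $v_i$ be the last that does. Then $s$ lies on $\tau[v_i,v_{i+1}]$. This pair is local, so $v_i$ or $v_{i+1}$ belongs to $K$, a contradiction. The argument for $s'$ is symmetric.

Thus an intermediate label is at $d_\tau$-distance at least $W$ from every special vertex, and it determines its chain. It follows that an intermediate vertex lies on no other chosen path.

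Two chosen paths could therefore share an edge only if both consisted of that edge alone. In that case $\tau[v_0,v_1]$ would contain the midpoints of both chains, each at distance more than $W$ from $v_0$ and $v_1$ along $\tau$. But every point of $\tau[v_0,v_1]$ outside the first chain is within $W$ of $v_0$ or $v_1$. Hence the chosen paths are edge disjoint.

*Step 3: Placing the chain along its path.* Put $y_0=s$ and $y_j=s'$. For $0<i<j$, let $y_i$ be the location of $x_i$, which is a node. Redefine $v_0=s$ and $v_j=s'$. By locality, every vertex of the chain between $v_{i-1}$ and $v_i$ is at $d_\tau$-distance less than $2W$ from one of them.

Order the chain from $s$ to $s'$. For an interior vertex $u$, let $i$ be the first index with $v_i$ at or after $u$. Put
$$a(u)=\begin{cases}y_{i-1}&\text{if }d_\tau(v_{i-1},u)<2W,\\ y_i&\text{otherwise.}\end{cases}$$
The displacement is at most $2W+R$, and the index assigned to $u$ is nondecreasing along the chain. So the placed chain has length at most $\sum_i d(y_{i-1},y_i)$. This exceeds the cost of the path by at most $2R$ for each collapsed intermediate vertex, and by at most $W+R$ at each end.

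Summing over the at most $2k(\tau)$ chains, and using (5) and $|B|\le5|I|$, we obtain
$$d_a(\tau)\le\ell(X)+d(D)-d(I)+12R|I|+8W\,k(\tau).$$
The result now follows from (3) and (4). □

**Proposition 6.** *There are absolute constants $c_3$ and $0<\theta<1$, and a polynomial algorithm which, given $r>0$ and a $p$-forest $F$ with $M(F)\le r$, finds a $p$-forest $F'$ with $M(F')\le c_3r$ such that*
$$\ell(F')\le(1-\theta)\,\ell(F)+\theta\,\ell(X)$$
*for every $p$-forest $X$ with $M(X)\le r$.*

**Proof.** Put $\rho=2r$ and use the parameters (3). We construct three facilities and return the shortest.

The first is $F_1=F^r$. It has $M(F_1)\le\rho$. Writing $\kappa=k(F_1)$, we get from (1)
$$\ell(F_1)\le\ell(F)-\rho\kappa/2.\tag{6}$$

Apply Proposition 2 to $F_1$, obtaining $\sigma$ and $a$. Delete edges of $\sigma$ one at a time until it is a base. From this base, run the exchange algorithm to a stable base $\tau$. Let $m$ be the total number of deletions and exchanges. Each changes at most 20 degrees, so
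$$k(\tau)\le3\kappa+20m.$$
A deletion lowers $d_a$ by at least $2\rho$. An exchange lowers $\Phi$ by at least $\eta=48\rho$ and involves at most ten edges, so it lowers $d_a-6\eta b$ by at least $28\rho$. Since $b\ge0$ at the starting base,
$$d_a(\tau)-6\eta\,b(\tau)\le d_a(\sigma)-\rho m\le\ell(F)+16\rho\kappa-\rho m.$$

We now show that trimming pays for the term $6\eta\,b(\tau)$. In the rooted forest $\tau_a$, at least $\omega(v)-1$ arms of $v$ point downward, and each begins a path of length at least $W/2$. For $s<W/2$, an initial part of each of these arms survives in $\tau_a^s$. A large component thus keeps at least $1+\sum\max\{\omega(v)-2,0\}$ leaves, the sum being over its vertices. Therefore $k(\tau_a^s)\ge b(\tau)/5$.

By (1), trimming by $W/2$ saves at least $Wb(\tau)/10=6\eta\,b(\tau)$. Proposition 1(b) gives a second facility with
$$\ell(F_2)\le\ell(F)+16\rho\kappa-\rho m.\tag{7}$$

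The third facility is obtained from $\tau$ by Proposition 1(a) with $\Delta=3W$. By Proposition 5,
$$\ell(F_3)\le\ell(X)+c_2\rho(3\kappa+20m).\tag{8}$$

All three satisfy $M(F_i)\le4W$. Add (6), (7) and (8) with multipliers $646c_2$, $20c_2$ and $1$. The terms in $\kappa$ and $m$ cancel. So the shortest of the three satisfies the required inequality with $\theta=1/(1+666c_2)$. □

Neither algorithm alone is guaranteed to meet the length bound. We combine them by considering how much length an optimal solution loses when it is trimmed at successive scales.

**Theorem 1.** *There are an absolute constant $\alpha$ and a deterministic polynomial algorithm which, given a network, an integer $p\ge1$ and a bound $L\ge0$, finds a $p$-forest $F$, possibly with partial edges, such that*
$$\ell(F)\le L\qquad\text{and}\qquad M(F)\le\alpha r^*.$$

**Proof.** Fix an integer $m$ with
$$\Bigl(1+\frac1{4c_1}\Bigr)^m\ge\frac{4c_1}{\theta}.$$
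In particular, $2^m\ge c_1$.

For a trial value $r>0$, put $t_i=2^ir$. For $i=0,\dots,m$, let $F_i$ be the output of Proposition 4 with $\rho=2t_i$. Since $M(F_0)\le2c_1r\le2t_m$, we may apply Proposition 6 to $F_0$ with radius $2t_m$. Call its output $F'$. Each of these $m+2$ candidates has maximum distance at most $\alpha r/2$, where $\alpha=2^{m+2}\max\{c_1,c_3\}$.

We claim that if $r\ge r^*$, then some candidate has length at most $L$. Let $X$ be optimal, and define
$$g_i=\ell(X)-\ell(X^{t_i}),\qquad g_{-1}=0.$$
Then $M(X^{t_i})\le2t_i$. By (1) and the monotonicity of the number of leaves, $t_i\,k(X^{t_i})\le2(g_i-g_{i-1})$. Proposition 4, with the competitor $X^{t_i}$, gives
$$\ell(F_i)\le L-g_i+4c_1(g_i-g_{i-1}).\tag{9}$$

Suppose that every $F_i$ is longer than $L$. Then (9) implies $g_i\ge(1+1/(4c_1))\,g_{i-1}$ for all $i$, and so $\theta g_m\ge4c_1g_0$. Also by (9), $\ell(F_0)\le L+4c_1g_0$. Proposition 6, with the competitor $X^{t_m}$, gives
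$$\ell(F')\le(1-\theta)(L+4c_1g_0)+\theta(L-g_m)\le L.$$
This proves the claim.

It remains to choose $r$. Let $L_0$ be the least length of a spanning forest of $G$ with at most $p$ components. If $L\ge L_0$, return that forest. Otherwise, joining every node to $X$ by a shortest path shows that $L+nr^*\ge L_0$. Try $r=2^j(L_0-L)/n$ for $j=0,1,\dots$, and stop as soon as a candidate has length at most $L$. By the claim, this happens with $r\le2r^*$. The number of trials is polynomial, since $r^*$ is at most the total length of $G$. □

**Corollary 1.** *The facility of Theorem 1 is an $(\alpha/\lambda)$-approximate solution of the $\lambda$-centdian problem, simultaneously for all $0<\lambda\le1$ and all nonnegative weights $w_v$ summing to one.*

**Proof.** For every feasible $X$,
$$C_\lambda(F)\le M(F)\le\alpha M(X)\le(\alpha/\lambda)\,C_\lambda(X).\qquad\square$$

The same argument applies to the generalized objective $\max_v u_vd(v,X)+\sum_vw_vd(v,X)$ of [16] when all $u_v$ are positive. The ratio is then $\alpha(\max_vu_v+\sum_vw_v)/\min_vu_v$.

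## 5. Greedy algorithm for networks with short edges

In this section $p=1$, and $\delta$ is the largest edge length. A subtree that is close to all nodes is then close to all points, up to $\delta/2$. This yields a lower bound on its length with no multiplicative loss.

**Proposition 7.** *Let $P$ be a shortest path, and let $X$ be a subtree within distance $\rho>0$ of every point of $P$. Then $\ell(X)\ge\ell(P)-2\rho$. Moreover, if $X$ is not contained in $T=\{x:d(x,P)\le4\rho\}$, then $\ell(X\cap T)\ge\ell(P)$.*

**Proof.** Say that a set *covers* the points of $P$ within distance $\rho$ of it. Since $P$ is a shortest path, a set of diameter $s$ covers length at most $s+2\rho$. This gives the first assertion.

For the second, it suffices to show that each component $Y$ of $X\cap T$ covers length at most $\ell(Y)$. The component contains a point $z$ with $d(z,P)=4\rho$. Let $K$ be the set of points of $Y$ within $\rho$ of $P$. We may assume that $K$ is nonempty. Let $Q$ be a longest path of $Y$ with both ends in $K$. Then $Y$ covers length at most $\ell(Q)+2\rho$, so we may also assume that the part of $Y$ outside $Q$ is shorter than $2\rho$.

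Every path in $Y$ from $z$ to $K$ has length at least $3\rho$. It must therefore reach $Q$, after a common initial part of some length $s$, and run along $Q$ for a positive distance. The two possible directions divide $K$ into sets $K_1,K_2$, each containing an end of $Q$.

For $i=1,2$, choose a point of $K_i$ whose path from $z$ runs along $Q$ for the least distance, say $a_i$. Let $o_i$ be the length of the rest of that path. Then
$$s+a_i+o_i\ge3\rho,\qquad s+o_1+o_2<2\rho,$$
and so $s+a_1+a_2>4\rho$.

Let $Y_i$ be the smallest subtree of $Y$ containing $K_i$. These two subtrees and the three paths of lengths $s,a_1,a_2$ overlap only in points. Hence
$$\ell(Y)\ge(\ell(Y_1)+2\rho)+(\ell(Y_2)+2\rho),$$
which is at least the length covered by $Y$. □

The *connected center problem* on an unweighted graph asks for at most $q$ nodes that induce a connected subgraph and minimize the maximum distance to the other nodes. It is our problem with unit lengths, $L=q-1$ and whole edges only.

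**Theorem 2.** *For $p=1$, a subtree $F$ with $\ell(F)\le L$ and $M(F)\le24r^*+36\delta$ can be found in polynomial time. The connected center problem on unweighted graphs has a polynomial 36-approximation.*

**Proof.** For a trial value $r$, put $\rho=r+\delta/2$ and $h=4\rho$. Fix a shortest path tree rooted at a node $o$, and call $d(o,x)$ the *level* of $x$. If all nodes have level at most $6h$, return $\{o\}$. Otherwise scan the nodes in nonincreasing order of level.

(a) For the first node, select its whole tree path to $o$.

(b) For each later node, walk towards $o$ until the first point within $2h$ of a selected path. If the walk has length at least $4h$, select it. Its *link* is then a path of length $2h$ from its lower end to an earlier selected path.

Let $P_1,P_2,\dots$ be the selected paths, and let $P_i^-$ be $P_i$ without its top part of length $2h$. Let $F$ be the union of the paths $P_i^-$ and the links. Since $P_1$ has no link,
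$$\ell(F)\le\sum_i\ell(P_i)-2h.\tag{10}$$

Suppose that the walk from $v$ has length $s$ and stops within $2h$ of a point $y$ on an earlier path $P_j$. The top of $P_j$ has level at least that of $v$, so $y$ lies at least $s-2h$ below that top.

* If $s\ge4h$, then $y\in P_j^-$. Hence $F$ is connected. The top of each selected path is within $2h$ of $F$.
* If $s<4h$, then $y$ is within $4h-s$ of $P_j^-$. Hence $d(v,F)\le s+2h+(4h-s)=6h$.

Thus $M(F)\le6h=24r+12\delta$.

Now let $r\ge r^*$, and let $X$ be optimal. Every point of $A(G)$ is within $\rho$ of $X$. If only one path is selected, (10) and the first part of Proposition 7 give $\ell(F)\le\ell(X)$.

Otherwise, the selected paths are pairwise at least $2h$ apart. Their closed $h$-neighborhoods overlap in finitely many points. None of these neighborhoods contains $X$, because $X$ comes within $\rho$ of another selected path. So Proposition 7 gives $\sum_i\ell(P_i)\le\ell(X)$, and again $\ell(F)\le L$.

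Try $r=\delta,2\delta,\dots,n\delta$, and return the first feasible output. It has $r\le r^*+\delta$, which proves the first assertion.

With unit lengths, $h=4r+2$ is an integer. All walks then stop at nodes, and $F$ consists of whole edges. Apart from the trivial case $q\ge n$, the connected center optimum is an integer $r_0\ge\max\{1,r^*\}$. The algorithm stops with $r\le r_0$, so $M(F)\le24r_0+12\le36r_0$. □

## 6. Limits of approximation

**Theorem 3.** *Unless P = NP, the following hold for polynomial algorithms that respect the length bound, even when $p=1$.*

(a) *The center problem has no ratio $2-\varepsilon$ for any $\varepsilon>0$, even with unit lengths.*

(b) *There is an absolute constant $\beta>0$ such that, for each $0<\lambda\le1$, the $\lambda$-centdian problem has no ratio $\beta/\lambda$. For $\lambda=0$ it has no finite ratio.*

(c) *If edge lengths are arbitrary and only whole edges may be used, the center problem has no constant ratio.*

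**Proof.** (a) Assume $\varepsilon\le1/2$. Given a set cover instance, form the graph in which a root is adjacent to every set, and each set is adjacent to its elements. Let $L$ be the size of a minimum cover; all possible values can be tried. Then $r^*\le1$.

Suppose that $\ell(X)\le L$ and $M(X)\le2-\varepsilon$. Let $U$ be the set of nodes within $1-\varepsilon$ of $X$. Every element belongs to $U$ or has a neighbor in $U$, so $U$ yields a cover of size at most $|U|$.

If $X$ contains no node, then $|U|\le2$. Otherwise root $X$ at a node. Every other member of $U$ can be charged to its own edge or partial edge of $X$, of length at least $\varepsilon$, leading towards it. Hence $|U|\le1+L/\varepsilon$. This approximates set cover within a constant, which is NP-hard [2].

(b) For some $\beta>0$, it is NP-hard to approximate the Steiner tree problem within $1+4\beta$ on complete graphs with lengths 1 and 2 [1,3]. Given such an instance with terminal set $K$, $|K|\ge2$, give weight $1/|K|$ to each terminal and zero to the other nodes. Let $L$ be the optimal Steiner length; again all values can be tried. Then $L\ge|K|/2$, and the optimal centdian value is at most $2\lambda$.

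An algorithm with ratio $\beta/\lambda$ returns $X$ with $S(X)\le C_\lambda(X)\le2\beta$. Joining the terminals to $X$ gives a Steiner tree of length at most $L+2\beta|K|\le(1+4\beta)L$. For $\lambda=0$, any finite ratio gives $S(X)=0$, and hence an optimal Steiner tree.

(c) Take a Steiner tree instance with terminal set $K$, $|K|\ge2$, bound $B$ and total edge length $\Lambda_0$. Attach a pendant edge of length $\Lambda$ to each terminal, and put $L=B+|K|\Lambda$. If a Steiner tree of length at most $B$ exists, the optimum is at most $\Lambda_0$. Otherwise every feasible subtree omits a pendant edge, and the optimum is at least $\Lambda$. The ratio $\Lambda/\Lambda_0$ can be chosen freely. □

## 7. Conclusion

On general networks, the continuous unweighted center subtree problem can be approximated within a constant with no excess length, for any number of facilities. For the $\lambda$-centdian, the best polynomial-time ratio is $\Theta(1/\lambda)$ unless P = NP. The weight given to equity therefore determines how well the problem can be approximated.

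The main remaining question is the size of the constant. We have a lower bound of 2, a ratio of 36 for the connected center problem, and an enormous ratio for arbitrary lengths. The last is due chiefly to the number of scales used in the proof of Theorem 1.
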